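# Low rank is enough at every depth: RKHS and sharp depth–rank spectrum of the mean RF-LR tangent kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random-feature networks with low-rank bottlenecks (RF-LR) have a tangent kernel that stays random at infinite width. Aiad, Yang and Zhang identified the RKHS of the three-layer mean kernel with that of the shallow ReLU kernel and conjectured the same for deeper networks. They obtained depth scaling for a deterministic proxy only.

We prove the conjecture for every depth $L\ge2$ and every rank $r\ge1$, both for their recursive kernels and for the exact gradient kernel. For their angular kernel, with $r\ge4$ and input dimension $d\ge3$, we also determine every nonconstant eigenvalue, up to constants that depend only on $d$:
$$\mu_k\asymp_d \frac{k^{2-d}}{r}\,\mathbb E\,(k+S_L)^{-2}.$$
Here $S_L$ is an exponential functional of an explicit random walk. The mean diagonal–off-diagonal gap of this kernel has order $\gamma_r^L/(rL\sqrt{1+L/r})$, where $\gamma_r=e^{-1/(8r)+O(r^{-2})}$ is a ratio of Gamma functions. So the proxy law $1/(rL)$ has the right order exactly when $L=O(r)$. When the hidden norms are retained, the mean gap has order $r^{-1}(L^{-1}+r^{-1})$.

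**Keywords** Neural Tangent Kernel · Low Rank · RKHS · Sample Correlation · Random Walks

## 1 Introduction

An RF-LR network alternates wide layers of frozen ReLU features with trained linear maps onto $r$ coordinates. Infinite width averages out the features but not the bottlenecks. The angle between two hidden states therefore follows a Markov chain, and the neural tangent kernel (NTK) depends on its path. Our question is: *which functions does the mean kernel represent, and at what cost in norm, when depth and rank are both arbitrary?*

### 1.1 Related work

The deep ReLU NTK [2] has the same RKHS on the sphere as the shallow NTK with biases and the Laplace kernel [3, 4]. Terjék and González-Sánchez [5] analyze its dependence on depth. Wide networks with bottlenecks converge to deep Gaussian processes [6], and their Jacobians remain random [7]. Angles in finite-width MLPs are studied in [8, 9]. Matzberger and Prochno [10] show that in such MLPs norm fluctuations can dominate the distance between hidden states.

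The closest work is that of Aiad, Yang and Zhang [1]. Their Corollary 5.2 gives RKHS equivalence for one bottleneck, and their Appendix C.8 poses the general case. Their Theorem 4.1 gives a gap of order $1/(rL)$ for a proxy in which the random angles are replaced by deterministic ones.

We use several classical ideas:

- the unbiasedness of the sample angle, due to Harley [11];
- Ruben's representation of the sample correlation [12];
- Siegmund duality [13];
- the passage from Taylor coefficients to spherical eigenvalues [14].

For a fixed step law, the $n^{-3/2}$ correction for exponential functionals of random walks is known [15, 16]. We need it uniformly in $r$ and prove that version.

Our contributions are:

- **RKHS equivalence at all depths and ranks** (Theorem 5.4). For the recursive kernels with $r\ge2$ we also find the exact leading constant of the eigenvalues.
- **The whole spectrum, uniformly in degree, depth and rank** (Theorem 5.5). This gives the order of the optimal norm-equivalence constants.
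- **Depth scaling without a proxy** (Theorem 4.1, Proposition 4.3).
- **Conditioning bounded uniformly in depth and rank** (Corollary 4.4).

Two statements of [1] need correction. Its constant $I(r)$ equals $1$ and does not decay, by Lemma 3.3(i). Its lower bound $\kappa\ge\Omega(rL)$ on $\mathbf 1^\perp$ is contradicted by Corollary 4.4. Our proofs use only the definitions of [1].

## 2 Network definition and EOC parameterization

### 2.1 RF-LR architecture

Let $h^{(0)}(x)=x\in\mathbb S^{d-1}$ with $d\ge2$, let $\sigma$ be the ReLU, and set
$$h^{(\ell)}(x)=\frac1{\sqrt{n_\ell}}\sum_{j=1}^{n_\ell}A_j^{(\ell)}\sigma\big(w_j^{(\ell)\top}h^{(\ell-1)}(x)\big)+c^{(\ell)}\in\mathbb R^{d_\ell},\qquad 1\le\ell\le L .$$
Here $d_\ell=r$ for $\ell<L$ and $d_L=1$. Initially $A^{(\ell)}_{ij}\sim\mathcal N(0,2)$ and $c^{(\ell)}=0$, and only these parameters are trained. The frozen features are $w_j^{(1)}\sim\mathcal N(0,I_d)$ and $w_j^{(\ell)}\sim\mathcal N(0,I_r/r)$ for $\ell\ge2$. This edge-of-chaos (EOC) normalization reproduces the scalar kernels of [1, Appendix D.4]. The "three-layer" network of [1] is $L=2$.

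### 2.2 Assumptions and notation

We work in the sequential infinite-width limit. Let $J_\ell=\partial h^{(\ell)}/\partial h^{(\ell-1)}$. Given the earlier layers, the rows of $(h^{(\ell)},J_\ell)$ are independent centered Gaussian processes. Their covariances are twice the second moments of $\big(\sigma(w^\top h^{(\ell-1)}),\ \dot\sigma(w^\top h^{(\ell-1)})\,w\big)$. We take this limiting law as the model.

Constants $c,C$ and those in $\asymp$ are absolute unless a dependence is indicated. For a kernel $K(\langle x,x'\rangle)$, let $\mu_k$ be its eigenvalue on spherical harmonics of degree $k$ under the uniform probability measure. Its *gap* is
$$G(\theta)=K(1)-K(\cos\theta).$$
The RKHS is the Sobolev space $H^{d/2}(\mathbb S^{d-1})$ exactly when $\mu_k\asymp(1+k)^{-d}$. This is the RKHS of the shallow ReLU NTK with biases [3].

### 2.3 Signal propagation

Define the ReLU cosine and angle maps, and a constant $\alpha$, by
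$$\varrho(\cos\theta)=\cos\phi(\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \alpha=\frac1{3\pi}.$$
For inputs at angle $\theta_0=\theta$, let $\theta_\ell$ be the angle between the hidden states after $\ell$ rank-$r$ layers. Put $\psi_\ell=\phi(\theta_{\ell-1})\in[0,\pi/2]$. Let $R_\ell,R'_\ell$ be the two hidden norms divided by $\sqrt r$, with $R_0=R'_0=1$, and let $W_\ell=R_\ell R'_\ell$. The base kernels are
$$\Sigma^{(1)}=\tfrac12\cos\psi_1,\qquad \Sigma^{(\ell)}=\frac{W_{\ell-1}\cos\psi_\ell}{2r}\quad(\ell\ge2).$$

## 3 NTK recursion

The recursion of [1] is $\Theta^{(1)}=1+\frac12\cos\psi_1$ and
$$\Theta^{(\ell)}=1+\frac1{2r}\Big(1-\frac{\theta_{\ell-1}}\pi\Big)\Theta^{(\ell-1)}+\frac1{2r}W_{\ell-1}^{\epsilon}\cos\psi_\ell ,\qquad \epsilon\in\{0,1\}.\tag{1}$$

**Definition 3.1** (Mean kernels).

- $K_L^{\rm ang}=\mathbb E\Theta^{(L)}$ with $\epsilon=0$. This angular kernel is used in [1, Lemma C.3] and in the conjecture of [1, Appendix C.8].
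- $K_L^{\rm norm}=\mathbb E\Theta^{(L)}$ with $\epsilon=1$. This is the mean of the kernel in [1, Theorem 3.1].
- $K_L^{\rm grad}=\mathbb E\sum_{\ell=1}^L(1+\Sigma^{(\ell)})\big\langle (J_L\cdots J_{\ell+1})(x),(J_L\cdots J_{\ell+1})(x')\big\rangle$. This is the mean inner product of parameter gradients. Unlike (1), it keeps the random Jacobians.

The *proxy* is (1) with $\epsilon=0$ and $\theta_\ell=\phi^{\circ\ell}(\theta)$.

### 3.1 The random angle chain

Given the earlier layers, $h^{(\ell)}(x)/R_{\ell-1}$ and $h^{(\ell)}(x')/R'_{\ell-1}$ are standard Gaussian vectors $\zeta,\zeta'\in\mathbb R^r$ with correlation $\cos\psi$, where $\psi=\psi_\ell$. After a rotation,
$$\zeta=(X,0),\qquad \zeta'=(X\cos\psi+Z\sin\psi,\ Y\sin\psi),$$
with independent $X\sim\chi_r$, $Y\sim\chi_{r-1}$ and $Z\sim\mathcal N(0,1)$. For $r=1$ we have $Y=0$.

Write $F(\psi)$ for the angle between $\zeta$ and $\zeta'$. Then $\theta_\ell=F_\ell(\phi(\theta_{\ell-1}))$ with independent copies $F_\ell$. For $r\ge2$ these maps are increasing, because [12]
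$$\cot F(\psi)=\eta\cot\psi+Z/Y,\qquad \eta=X/Y,\qquad \xi=1/\eta .\tag{2}$$
The decay rate in our results is
$$\gamma_r=\mathbb E\,\xi^{1/2}=\frac{\Gamma(\frac r2-\frac14)^2}{\Gamma(\frac r2)\,\Gamma(\frac{r-1}2)}=\exp\Big(-\frac1{8r}+O(r^{-2})\Big)<1 .$$

**Lemma 3.2** (ReLU step). *Define $g$ by $g(\cot\theta)=\cot\phi(\theta)$.*

*(i) The map $\phi$ is smooth and increasing, and $\phi(\theta)=\theta-\alpha\theta^2+O(\theta^3)$. On $[0,\pi]$, $\phi(\theta)\asymp\theta$ and $\theta-\phi(\theta)\asymp\theta^2$.*

*(ii) We have $0<g'\le1$ and $g(u)\ge\max(0,u+\alpha)$.*

*(iii) We have $\cot(\phi(\theta)/2)\ge\cot(\theta/2)+2\alpha$.*

**Lemma 3.3** (Bottleneck step).

*(i) For $r\ge1$ we have $\mathbb EF(\psi)=\psi$, and $\mathbb E[X^2F(\psi)]\le r\psi$ if $\psi\le\pi/2$. Consequently*
$$\mathbb E\theta_\ell\ge c^\ell\theta,\qquad \max\big(\mathbb E\theta_\ell,\ \mathbb E[R_\ell^2\theta_\ell]\big)\le\min\Big(\theta,\frac C{\ell+1}\Big),\qquad \sum_\ell\mathbb E[R_\ell^2\theta_\ell^2]\le C .$$

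*For $r\ge2$ and $0<\psi<\pi$ the following also hold.*

*(ii) $\mathbb E[\xi f(\xi)]=\mathbb Ef(\eta)$ for all $f\ge0$. In particular $\mathbb E\xi=1$.*

*(iii) If $\psi\le\pi/2$, the density of $F(\psi)$ at $t$ is $\sin^{r-2}t$ times a nonincreasing function of $t$.*

*(iv) The function $\Psi(\theta)=\int_{\mathbb R}\big(\frac{\sin\theta}{\cosh s+\cos\theta}\big)^{1/2}ds$ satisfies $\mathbb E\Psi(F(\psi))=\gamma_r\Psi(\psi)$.*

*(v) There is a random angle $\tilde F(\psi)$ such that $\cot(\tilde F(\psi)/2)$ stochastically dominates $\xi\cot(\psi/2)$, and such that for every increasing $f\in C[0,\pi]\cap C^1(0,\pi)$,*
$$\tfrac{d}{d\psi}\mathbb Ef(F(\psi))=\mathbb Ef'(\tilde F(\psi))\quad\text{for almost every }\psi .$$

*Proof.* Both lemmas are proved in Appendix A. □

## 4 Depth scaling of the mean RF-LR NTK

### 4.1 Main results

Let $\eta_1,\eta_2,\dots$ be independent copies of $\eta$. Set $M_0=1$ and
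$$M_j=\eta_1\cdots\eta_j,\qquad S_L=\sum_{j=0}^{L-1}M_j,\qquad \Lambda_L(y)=\mathbb E\,(1+S_L/y)^{-2}.$$

**Theorem 4.1** (Joint depth–rank law). *Uniformly in $r\ge4$, $L\ge2$ and $0<\theta\le1$,*
$$\frac{d}{d\theta}\mathbb E\theta_L\ \asymp\ r\,\frac d{d\theta}G_L^{\rm ang}(\theta)\ \asymp\ \Lambda_L(1/\theta).$$
*For each fixed $\theta\in(0,\pi]$, uniformly in $r\ge4$ and $L\ge2$,*
$$\mathbb E\theta_L\ \asymp_\theta\ r\,G_L^{\rm ang}(\theta)\ \asymp_\theta\ \frac{\gamma_r^L}{L\sqrt{1+L/r}} .$$

*Proof.* See Appendices C.2–C.5. □

The functional $S_L$ is evaluated by the next result.

**Proposition 4.2** (Negative moments). *Let $p\in\{1,2\}$, $r\ge4$, $L\ge1$ and $y\ge1$, with $\min(L,y)\le r$. Then*
$$\mathbb E(y+S_L)^{-p}\asymp(y+L)^{-p}(1+L/r)^{p-3/2}\gamma_r^L .$$

*Proof.* See Appendix C.1. □

With the norms retained, the mean gap stops decreasing at $L\asymp r$.

**Proposition 4.3** (Gap with norms). *For fixed $\theta\in(0,\pi]$, uniformly in $r\ge1$ and $L\ge2$,*
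$$G_L^{\rm norm}(\theta)\asymp_\theta\frac1r\Big(\frac1L+\frac1r\Big).$$

*Proof.* See Appendix C.6. □

**Corollary 4.4** (Conditioning on general data). *Suppose no two of $x_1,\dots,x_n$ are parallel. Then $\mathbf C=[\varrho(\langle x_i,x_j\rangle)]$ is positive definite. For each mean kernel, and for the proxy, the Gram matrix restricted to $\mathbf1^\perp$ has its spectrum in*
$$\big[G_L(\pi)\lambda_{\min}(\mathbf C),\ G_L(\pi)\lambda_{\max}(\mathbf C)\big].$$
*Hence $\kappa_\perp\le\kappa(\mathbf C)$ for all $L$ and $r$.*

*Proof.* See Appendix C.7. □

## 5 Low rank is enough for the NTK RKHS (all depths)

**Roadmap.** The criterion of [3] requires differentiable expansions at both endpoints, which are hard to obtain from nested Fisher integrals. We show that positivity of Taylor coefficients makes first-order information at $\rho=1$ sufficient.

### 5.1 Endpoint expansion

**Proposition 5.1** (Endpoint behavior). *For $L\ge2$ and $r\ge1$, each mean kernel satisfies $G_L(\theta)\asymp_{L,r}\theta$ on $[0,\pi]$. For $r\ge2$, the two kernels given by (1) satisfy $G_L(\theta)\sim c_{L,r}\theta$ as $\theta\to0$, where*
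$$c_{L,r}=\frac1\pi\sum_{\ell=1}^{L-1}\frac{m_\ell}{(2r)^{L-\ell}},\qquad m_1=\frac32,\qquad m_\ell=1+\frac{m_{\ell-1}+(1-\epsilon/r)^{\ell-1}}{2r}.$$

*Proof.* See Appendix B.1. □

### 5.2 From the endpoint to the spectrum

Call a kernel *admissible* if it equals $\tilde K\circ\varrho$ for a power series $\tilde K$ with nonnegative summable coefficients.

**Lemma 5.2** (Admissibility). *The three mean kernels, the proxy, and the kernels $\pi-\mathbb E\theta_n$ for $n\ge1$ are admissible.*

**Lemma 5.3** (Tauberian transfer). *Let $K$ be admissible.*

*(i) Let $\Lambda$ be positive, bounded and nondecreasing on $[1,\infty)$, with $\Lambda(y)/y^2$ nonincreasing. If $G'(1/y)\asymp\Lambda(y)$ for $y\ge1$, then*
$$\mu_k\asymp\int_k^\infty\Lambda(y)y^{-d-1}dy\qquad(k\ge1).$$
*The constants depend only on $d$ and on those in the hypothesis.*

*(ii) If $G(\theta)\asymp\theta$, then $\mu_k\asymp_{K,d}(1+k)^{-d}$ for all $k\ge0$.*

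*(iii) If $G(\theta)\sim c_*\theta$ with $c_*>0$, then $\mu_k\sim c_*\pi^{-1}2^{d-2}\Gamma(d/2)^2k^{-d}$.*

*Proof.* See Appendices B.2 and B.3. □

### 5.3 RKHS equivalence

**Theorem 5.4** (Every depth and rank). *For all $d\ge2$, $L\ge2$ and $r\ge1$, the kernels $K_L^{\rm ang}$, $K_L^{\rm norm}$ and $K_L^{\rm grad}$ have RKHS $H^{d/2}(\mathbb S^{d-1})$, with equivalent norms. For $r\ge2$ the first two satisfy*
$$\mu_k\sim\frac{2^{d-2}\Gamma(d/2)^2}{\pi}\,c_{L,r}\,k^{-d}\qquad(k\to\infty).$$

*Proof.* Combine Proposition 5.1, Lemma 5.2 and Lemma 5.3(ii)–(iii). □

Unrolling (1) gives a positive combination of $2L$ positive semidefinite kernels. So the RKHS does not change if the factors $1/(2r)$ are replaced by other positive constants, as they are in [1, Eq. (9)].

**Theorem 5.5** (Uniform spectrum). *Let $d\ge3$. Uniformly in $r\ge4$, $L\ge2$ and $k\ge1$, the eigenvalues of $K_L^{\rm ang}$ satisfy*
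$$\mu_k\asymp_d\frac{k^{2-d}}r\,\mathbb E(k+S_L)^{-2}.$$
*If $\min(k,L)\le r$, this is*
$$\mu_k\asymp_d\frac{k^{2-d}}{r(k+L)^2}\sqrt{1+L/r}\ \gamma_r^L .$$
*Moreover,*
$$\sup_{k\ge1}k^d\mu_k\asymp_d\frac1r,\qquad \inf_{k\ge1}k^d\mu_k\asymp_d\frac{\sqrt{1+L/r}}{rL^2}\,\gamma_r^L.\tag{3}$$

*Proof.* By Theorem 4.1, Lemma 5.3(i) applies with $\Lambda=\Lambda_L/r$. For $y\ge k$ we have $\Lambda_L(k)\le\Lambda_L(y)\le(y/k)^2\Lambda_L(k)$. Since $d\ge3$, the integral has order $k^{-d}\Lambda_L(k)/r$. The remaining claims follow from Proposition 4.2 and the fact that $\Lambda_L(k)$ increases to $1$. □

**Interpretation.** On mean-zero functions, (3) gives the optimal constants between the squared RKHS norm and the squared Sobolev norm. Their ratio is $O(L^2)$ if and only if $L=O(r)$. It is polynomially bounded in $L$ if and only if $L/r=O(\log L)$.

## 6 Conclusion and discussion

Every rank preserves the function class of the mean kernel at every depth. The rank determines the norm: for the angular kernel, low frequencies become exponentially expensive once $L\gg r$.

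All results concern mean kernels at initialization. We make no claim about the RKHS of a single realization or about training. Theorems 4.1 and 5.5 are proved for the angular kernel with $r\ge4$, and we do not settle ranks $2$ and $3$ for them. Rank one behaves differently, since there $\mathbb E\theta_L=2^{1-L}\phi(\theta)$.

## A Proofs for the angle chain

### A.1 Proof of Lemma 3.2

Write $\cos\phi=\cos\theta+e/\pi$, where $e=\int_0^\theta t\sin t\,dt$. Then
$$\tfrac83\sin^3(\theta/2)\le e\le\theta^3/3 .$$
Taylor expansion gives smoothness at $0$ and the expansion in (i). Differentiation gives
$$\phi'=\Big(1-\frac\theta\pi\Big)\frac{\sin\theta}{\sin\phi},\qquad g'(\cot\theta)=\Big(1-\frac\theta\pi\Big)\frac{\sin^3\theta}{\sin^3\phi}.$$

We claim that $\sin^2\phi\ge(1-2\alpha\theta)\sin^2\theta$. For $\theta\ge\pi/2$ this holds because $\sin^2\phi\ge1-\pi^{-2}>2/3$. For $\theta\le\pi/2$ it follows from
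$$\sin^2\phi\ge\sin^2\theta-2\alpha\theta^3\Big(\cos\theta+\frac{\theta^3}{6\pi}\Big)$$
together with
$$\cos\theta+\frac{\theta^3}{6\pi}\le1-\frac{5\theta^2}{12}+\frac{\theta^4}{24}\le\Big(1-\frac{\theta^2}6\Big)^2\le\frac{\sin^2\theta}{\theta^2}.$$

Since $(1-\theta/\pi)^{2/3}\le1-2\alpha\theta$, the claim gives $g'\le1$. Thus $g(u)-u$ is nonincreasing, and its limit at $+\infty$ is $\alpha$. This proves (ii). It also shows $\phi(\theta)<\theta$ for $\theta>0$, so compactness completes (i).

For (iii), put $s=\sin(\theta/2)$. The lower bound on $e$ gives
$$\sin^2(\phi/2)\le s^2(1-4\alpha s)\le s^2(1+2\alpha s)^{-2}.$$
So $\csc(\phi/2)\ge\csc(\theta/2)+2\alpha$, as also follows from [5]. Apply $z\mapsto\sqrt{z^2-1}$, whose slope is at least $1$. □

### A.2 Proof of Lemma 3.3

(i) An independent uniformly random hyperplane separates $\zeta$ and $\zeta'$ with probability $F/\pi$. Conditioning on the hyperplane instead, the two normal components are Gaussian with correlation $\cos\psi$, so the probability is $\psi/\pi$. Hence $\mathbb EF=\psi$.

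For $\psi\le\pi/2$, $F$ is nonincreasing in $X$. Chebyshev's association inequality gives $\mathbb E[X^2F]\le r\psi$.

Thus $\mathbb E\theta_{\ell+1}=\mathbb E\phi(\theta_\ell)\ge c\,\mathbb E\theta_\ell$. Put $e_\ell=\mathbb E[R_\ell^2\theta_\ell]$. Since $\mathbb ER_\ell^2=1$,
$$e_{\ell+1}\le e_\ell-c\,\mathbb E[R_\ell^2\theta_\ell^2]\le e_\ell-ce_\ell^2 .$$
The same inequalities hold without the weights $R_\ell^2$. The stated bounds follow.

(ii) The density of $(X,Y)$ is proportional to $x^{r-1}y^{r-2}e^{-(x^2+y^2)/2}$. Multiplying it by $y/x$ exchanges $x$ and $y$.

(iii) By (2), $\mathbb P(F(\psi)>t)=\mathbb P(Z<Y\cot t-X\cot\psi)$. Differentiate, then substitute $x\to x\sin\psi$ and $y\to y\sin t$. With $E=e^{-(x^2+y^2)/2+xy\cos\psi\cos t}$ this gives
$$-\partial_t\mathbb P(F(\psi)>t)=C_r\sin^r\psi\,\sin^{r-2}t\iint_{x,y>0}(xy)^{r-1}E\,dx\,dy,$$
$$k(\psi,t):=\partial_\psi\mathbb P(F(\psi)>t)=C_r(\sin\psi\sin t)^{r-1}\iint_{x,y>0}x^ry^{r-2}E\,dx\,dy.$$
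The first formula proves (iii). The second shows that $k$ is symmetric.

(iv) For vectors $a,a'$ at angle $t$, let $|a\wedge a'|$ be the area they span and put $e^{s_0}=|a|/|a'|$. Define
$$\omega_s(a,a')=\frac{2|a\wedge a'|}{|e^{s/2}a+e^{-s/2}a'|^2}=\frac{\sin t}{\cosh(s+s_0)+\cos t}.$$
Write $\zeta=\mathbf Ga$ and $\zeta'=\mathbf Ga'$, where $\mathbf G$ is an $r\times2$ standard Gaussian matrix and $a,a'$ are unit vectors at angle $\psi$. Apply Gram–Schmidt starting from the direction of $e^{s/2}a+e^{-s/2}a'$. In law, $\mathbf G$ multiplies the length of this vector by $X$ and areas by $XY$. So for each $s$,
$$\omega_s(\zeta,\zeta')\overset{\rm law}=\xi\,\omega_s(a,a').\tag{4}$$
Take square roots and expectations, and integrate over $s$.

(v) Since $\omega_0(\zeta,\zeta')\le\tan(F/2)$, (4) shows that $\tan(F(\psi)/2)$ stochastically dominates $\xi\tan(\psi/2)$. By the symmetry of $k$,
$$\int_0^tk(\psi,s)\,ds=\mathbb P(F(t)>\psi)\ge\mathbb P\big(\xi\cot(\psi/2)>\cot(t/2)\big).$$
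The middle term tends to $1$ as $t\to\pi$. So $k(\psi,\cdot)$ is the density of an angle $\tilde F(\psi)$ with the stated domination. Finally, Tonelli's theorem gives
$$\mathbb Ef(F(\psi))=f(0)+\int_0^\psi\!\!\int_0^\pi f'(t)k(s,t)\,dt\,ds,$$
which is the derivative formula. □

## B Proofs for the low-rank NTK RKHS

### B.1 Proof of Proposition 5.1

Constants in this subsection may depend on $L$ and $r$.

**Recursive kernels.** From (1), $G_1=\frac12(1-\cos\psi_1)$ and
$$G_\ell=\frac{G_{\ell-1}}{2r}+\frac{\mathbb E[\theta_{\ell-1}\Theta^{(\ell-1)}]}{2\pi r}+\frac{1-\mathbb E[W_{\ell-1}^\epsilon\cos\psi_\ell]}{2r}.\tag{5}$$
All three terms are nonnegative, since $\mathbb EW_\ell\le1$. Induction in (1) gives the first bound below. The second, for $j\le\ell$, uses Lemma 3.3(i) and $2W_j\le R_j^2+R_j'^2$:
$$1\le\Theta^{(\ell)}\le2+\sum_{j=1}^{\ell-1}2^{j-\ell}W_j^\epsilon,\qquad \mathbb E[\theta_\ell W_j]\le\mathbb E[\theta_jR_j^2].\tag{6}$$
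So the middle term of (5) has order $\theta$.

For $\epsilon=0$ the last numerator in (5) is at most $\mathbb E\theta_{\ell-1}^2/2\le\pi\theta/2$. For $\epsilon=1$, the Gaussian covariance gives
$$\mathbb E[W_\ell\cos\theta_\ell]=\mathbb E[W_{\ell-1}\cos\psi_\ell]\ge\mathbb E[W_{\ell-1}\cos\theta_{\ell-1}].$$
Therefore
$$1-\mathbb E[W_{\ell-1}\cos\psi_\ell]\le1-\cos\theta.\tag{7}$$
This proves $G_L\asymp\theta$.

Now let $r\ge2$, and use the same variables $(X_j,Y_j,Z_j)$ for all $\theta$. As $\theta\to0$,
$$\theta_\ell/\theta\to\xi_1\cdots\xi_\ell,\qquad W_\ell\to\prod_{j\le\ell}X_j^2/r .$$
We have $F(\psi)/\psi\le C(1+(Y+|Z|)/X)$ and $|\zeta|,|\zeta'|\le X+Y+|Z|$. Since $\mathbb EX^{-1}<\infty$, dominated convergence applies. It gives $\mathbb E\theta_\ell^2=o(\theta)$. Using $\mathbb E\xi=1$ and $\mathbb E[\xi X^2]=\mathbb E[XY]=r-1$ in (1), it also gives $\mathbb E[\theta_\ell\Theta^{(\ell)}]/\theta\to m_\ell$. Substitution in (5) yields $c_{L,r}$.

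**Gradient kernel.** Let $\varphi_\ell(x)=\big(1,\ w\mapsto\sigma(w^\top h^{(\ell-1)}(x))\big)$, a feature map for $1+\Sigma^{(\ell)}$. Define matrices with Hilbert-space rows by
$$U_1=I\otimes\varphi_1,\qquad U_\ell=[\,J_\ell U_{\ell-1},\ I\otimes\varphi_\ell\,].$$
Write $\delta$ for the difference between the values at $x$ and $x'$, and use Hilbert–Schmidt norms. Then $2G_L^{\rm grad}=\mathbb E\|\delta U_L\|^2$. Let $\mathbb E'$ denote expectation given the first $\ell-1$ layers. For $\ell\ge2$,
$$\mathbb E'\|J_\ell(x)\|^2=d_\ell,\qquad \mathbb E'\|\delta J_\ell\|^2=2d_\ell\theta_{\ell-1}/\pi .$$
Since $J_L$ is a block of $U_L$, we get $G_L^{\rm grad}\ge\mathbb E\theta_{L-1}/\pi\ge c\theta$.

For the upper bound, let $2\le\ell<L$. Let $\mathcal E$ be the event that the first coordinates of $h^{(\ell)}(x)$ and $h^{(\ell)}(x')$ have opposite signs. Invariance under rotations of the output gives
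$$\mathbb E'[\theta_\ell\|J_\ell(x)\|^2]=\pi\,\mathbb E'[1_{\mathcal E}\|J_\ell(x)\|^2].$$
The event $\mathcal E$ depends only on the direction of a standard Gaussian vector $N\in\mathbb R^2$. Each entry of $J_\ell(x)$ has the form $a^\top N+N'$ with $N'$ centered and independent of $N$. Since $|N|$ is independent of its direction and $\mathbb E|N|^2=2$,
$$\mathbb E'[\theta_\ell\|J_\ell(x)\|^2]\le2\pi r\,\mathbb P'(\mathcal E)\le2r\theta_{\ell-1}.$$
Together with Lemma 3.3(i), induction gives $\mathbb E[\theta_\ell\|U_\ell(x)\|^2]\le C\theta$. By (7), $\mathbb E\|\delta\varphi_\ell\|^2\le\theta^2/2$. Finally,
$$\|\delta U_\ell\|^2\le2\|J_\ell(x')\|^2\|\delta U_{\ell-1}\|^2+2\|\delta J_\ell\|^2\|U_{\ell-1}(x)\|^2+d_\ell\|\delta\varphi_\ell\|^2 .$$
A second induction gives $\mathbb E\|\delta U_L\|^2\le C\theta$. □

### B.2 Proof of Lemma 5.2

The functions $\varrho$ and $\varrho'=\frac12+\frac1\pi\arcsin$ have nonnegative Taylor coefficients. This settles the proxy.

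The other kernels depend on the inputs only through the covariance $\varrho(\langle x,x'\rangle)=2\Sigma^{(1)}$ of the first hidden state. Replace this covariance by $\langle e,e'\rangle$, for unit vectors $e,e'$ in any dimension. By the Schur product theorem the resulting random kernels are positive semidefinite. So each mean $\tilde K(\langle e,e'\rangle)$ is positive semidefinite on every sphere.

The function $\tilde K$ is continuous at $1$, by Proposition 5.1 or Lemma 3.3(i). Cauchy–Schwarz in its feature space then gives continuity on $[-1,1]$. Schoenberg's theorem [17] states that a continuous function that is positive semidefinite on every sphere is a power series with nonnegative summable coefficients. □

### B.3 Proof of Lemma 5.3

Write $K(\rho)=\sum_na_n\rho^n$ with $a_n\ge0$. The formula of Azevedo and Menegatto [14, Theorem 4.6], in our normalization, is
$$\mu_k=\sum_{n\ge k,\ n\equiv k\ (2)}a_n\lambda_k(n),\qquad \lambda_k(n)=2^{-n}\binom n{\frac{n+k}2}\frac{\Gamma(\frac d2)\,\Gamma(\frac{n+k}2+1)}{\Gamma(\frac{n+k+d}2)} .$$
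For these $n$ and for $k\ge1$, Stirling's formula gives
$$\lambda_k(n)\le C_dn^{-\frac{d-1}2}e^{-ck^2/n},\qquad \lambda_k(n)\ge c_dn^{-\frac{d-1}2}\ \text{ if }n\ge k^2.\tag{8}$$

**Parity.** Let $K_\pm$ be the even and odd parts of $K$. Both $\tilde K'$ and $\varrho$ are nonnegative and nondecreasing on the relevant ranges. So for $\theta\le1$ the chain rule gives
$$0\le K'(-\cos\theta)\le\frac{\theta}{\pi-\theta}K'(\cos\theta).$$
Hence $K'_\pm(\cos\theta)/K'(\cos\theta)$ lies in $[\frac14,\frac34]$, and it tends to $\frac12$ as $\theta\to0$.

(i) The hypothesis now gives, for the sum over either parity,
$$\sum_nna_n\cos^{n-1}(1/y)\asymp y\Lambda(y).\tag{9}$$
In particular,
$$\sum_{y^2\le n<4y^2}a_n\le C\Lambda(y)/y.\tag{10}$$
Sum (10) over dyadic scales. For $B\ge2$, the terms of (9) with $n<(y/B)^2$ contribute at most $Cy\Lambda(y)/B$. The terms with $n>(By)^2$ contribute at most
$$Cy\Lambda(y)\sum_{j\ge0}(2^jB)^3e^{-4^jB^2/2}.$$
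Fix $B$ so large that these two contributions total less than half of (9). After replacing $y$ by $By$, we get, for either parity,
$$\sum_{y^2\le n\le B^4y^2}a_n\ge c\Lambda(y)/y.\tag{11}$$

Apply (8), (10) and (11) at $y=2^jk$ for $j\ge0$. The windows in (11) have bounded overlap. So the terms $n\ge k^2$ contribute to $\mu_k$ an amount of order
$$\sum_{j\ge0}(2^jk)^{-d}\Lambda(2^jk),$$
which is the order of the stated integral. The terms $n<k^2$ contribute at most
$$C\Lambda(k)\sum_{2^j\le k}2^{-jd}e^{-ck^2/4^j}\le Ck^{-d}\Lambda(k).$$

(ii) $K$ is convex on $[0,1]$. For $B>1$ and $B\theta\le\pi/2$ this gives
$$\frac{G(B\theta)-G(\theta)}{\cos\theta-\cos B\theta}\le K'(\cos\theta)\le\frac{G(\theta)}{1-\cos\theta}.$$
Taking $B$ large shows $G'\asymp1$ near $0$. Continuity and positivity of $G'$ extend this to $(0,1]$. Apply (i) with $\Lambda=1$. Also $\mu_0>0$, since $K$ is nonnegative and nonzero.

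(iii) The parity estimate gives $K_\pm(1)-K_\pm(1-t)\sim c_*\sqrt{t/2}$. Karamata's theorem [18, XIII.5] states that if $q_N$ is monotone and $\sum q_N\rho^N\sim A(1-\rho)^{-1/2}$, then $q_N\sim A(\pi N)^{-1/2}$. Applied to the tails of each parity, it gives $\sum_{n>N}a_n\sim c_*(2\pi N)^{-1/2}$ for that parity.

Thus the measures $k\sum_{n\equiv k}a_n\delta_{n/k^2}$ converge vaguely on $(0,\infty)$ to $\frac{c_*}{2\sqrt{2\pi}}s^{-3/2}ds$. By Stirling's formula, locally uniformly in $s=n/k^2$,
$$k^{d-1}\lambda_k(n)\to\Gamma(d/2)\sqrt{2/(\pi s)}\,(s/2)^{1-d/2}e^{-1/(2s)} .$$
By (8) and (10) with $\Lambda=1$, small and large $s$ contribute uniformly little to $k^d\mu_k$. Integrating the limit against the limiting measure gives $c_*2^{d-2}\Gamma(d/2)^2/\pi$. □

## C Proofs for depth scaling

In C.1–C.5 we assume $r\ge4$ and write $\gamma=\gamma_r$ and $D_\ell=\frac d{d\theta}\mathbb E\theta_\ell$. By Lemma 5.2, $D_\ell$ is continuous on $(0,\pi)$. We use
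$$\mathbb E\eta=\mathbb E\xi^2=\frac{r-1}{r-2},\qquad \mathbb E\eta^2=\mathbb E\xi^3=\frac r{r-3},\qquad \gamma^r\asymp1 .$$

### C.1 Proof of Proposition 4.2

**The case $L\le r$.** Here $\mathbb ES_L\le CL$, and Jensen's inequality gives the lower bound. For the upper bound, use $y+S_L\ge(y+L)\min_{j<L}M_j$ and Doob's $L^2$ inequality for the martingale $1/M_j$.

**The case $y\le r\le L$.** Suppose first that $r\ge8$. By monotonicity in $L$ we may take $L=mr$. Put
$$T_i=\log M_{ir},\qquad H_m=\max_{0\le i\le m}T_i,\qquad O_i=\max_{0\le j\le r}|\log M_{(i-1)r+j}-T_{i-1}| .$$
Since $(\mathbb E\eta^{\pm6})^r\le C$, Doob's inequality for the submartingales $M_j^{\pm1}$ gives $\mathbb Ee^{6O_i}\le C$.

*Step 1: the maximum.* Tilt the law of each $\eta_j$ by $\eta_j^{-1/2}/\gamma$, and write $\hat{\mathbb E}$ for the new expectation. Under the tilt, $X$ and $Y$ are independent with the same density, proportional to $x^{r-3/2}e^{-x^2/2}$. So $T_n$ is symmetric and log-concave, with variance of order $n$.

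A symmetric log-concave density with standard deviation $s$ is at most $C/s$ everywhere and at least $c/s$ on $[-cs,cs]$. Therefore
$$b_n:=\gamma^{-rn}\mathbb Ee^{-pT_n^+}=\hat{\mathbb E}e^{T_n/2-pT_n^+}\asymp n^{-1/2}.$$
Let $c_m=\gamma^{-rm}\mathbb Ee^{-pH_m}$. Spitzer's identity [19], valid for every random walk, gives
$$\sum_{m\ge0}c_mz^m=\exp\sum_{n\ge1}b_nz^n/n .$$
Hence $\sum_mc_m\le C$ and $mc_m=\sum_{n=1}^mb_nc_{m-n}$. Splitting this sum at $m/2$ gives
$$cm^{-3/2}\le c_m\le Cm^{-3/2}+Cm^{-1/2}\sup_{j\ge m/2}c_j .$$
Three iterations, starting from $c_j\le C$, show that $c_m\asymp(m+1)^{-3/2}$.

*Step 2: from the maximum to the sum.* Let
$$V=\sum_{i=1}^me^{T_{i-1}-H_m+5O_i}.$$
Then $S_L\le re^{H_m}V$. Choose $i$ with $H_m\in\{T_{i-1},T_i\}$. For this $i$ we have $V\ge e^{4O_i}\ge1$ and $S_L\ge re^{H_m-2O_i}$. Thus
$$(2V)^{-p}\le\Big(\frac{re^{H_m}}{y+S_L}\Big)^p\le V.\tag{12}$$
For every $i$ we have $H_m\ge H_{i-1}$ and
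$$T_{i-1}-H_m\le O_i-\max_{i\le j\le m}(T_j-T_i).$$
Independence of the blocks gives
$$\mathbb E[e^{-pH_m}V]\le\sum_{i=1}^m\mathbb Ee^{-pH_{i-1}}\,\mathbb Ee^{6O_i}\,\mathbb Ee^{-H_{m-i}}\le C\gamma^{rm}m^{-3/2}\le C\,\mathbb Ee^{-pH_m}.$$
Now use (12). For the lower bound, apply Jensen's inequality under the law weighted by $e^{-pH_m}$. We obtain $\mathbb E(y+S_L)^{-p}\asymp r^{-p}\gamma^Lm^{-3/2}$, as required.

For $4\le r<8$, use blocks of length one, so that $T_i=\log M_i$ and $V=\sum_{i=0}^me^{T_i-H_m}\ge1$. Then $S_{m+1}=e^{H_m}V$, and the same proof works without the variables $O_i$. □

### C.2 Lower bound on $D_L$

Use the coordinate $y=\cot(\theta/2)/(2\alpha)$. We have $\phi'=1-2/y+O(y^{-2})$ as $y\to\infty$ and $\phi'\asymp y^2$ as $y\to0$, and $\phi'>0$ in between. So for an absolute constant $C_0$,
$$\phi'(\theta)\ge\beta(y):=(1+1/y)^{-2}\exp\Big(-\frac{C_0}{y(y+1)}\Big).$$
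The function $\beta$ is increasing.

Lemma 3.3(v) gives $D_{\ell+1}(\theta)=\phi'(\theta)\,\mathbb ED_\ell(\tilde F(\phi(\theta)))$ almost everywhere. By that lemma and Lemma 3.2(iii), the coordinate of $\tilde F(\phi(\theta))$ stochastically dominates $(y+1)/\eta$. Induction and continuity give
$$D_L(\theta)\ge\mathbb E\prod_{j<L}\beta(y_j),\qquad y_0=y,\quad y_{j+1}=(y_j+1)/\eta_{j+1},$$
because the right side is increasing in $y$ at every stage.

Put $B_j=y+S_j$. Then $y_j=B_j/M_j$, and the product telescopes:
$$D_L(\theta)\ge y^2\,\mathbb E[B_L^{-2}e^{-C_0N}],\qquad N=\sum_{j<L}M_j\Big(\frac1{B_j}-\frac1{B_{j+1}}\Big).\tag{13}$$
Summation by parts gives
$$N\le\frac1y+\sum_{j=1}^{L-1}\frac{M_j-M_{j-1}}{B_j}.$$

For $x\ge0$ we have the identity
$$\frac{\eta-1}{(1+x\eta)^2}=\frac{1-\xi}{1+x}\cdot\frac{\xi}{\xi+x}+\frac{\xi(1-\xi)^2}{(1+x)(\xi+x)^2}.$$
The first term has nonpositive mean, because $\mathbb E\xi=1$ and $\xi/(\xi+x)$ is nondecreasing in $\xi$. The second is at most $(1+x)^{-3}(\xi^3+\xi^{-1})$. With Jensen's inequality for the last step,
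$$\mathbb E\frac{\eta-1}{(1+x\eta)^2}\le\frac C{(1+x)^3}\le C\,\mathbb E(1+x\eta)^{-3}.$$

Condition on all $\eta_i$ with $i\ne j$. Then $B_j$ and $M_{j-1}$ are fixed, and $B_L=B_j(1+x\eta_j)$ for a fixed $x$. Hence
$$\mathbb E\frac{M_j-M_{j-1}}{B_jB_L^2}\le C\,\mathbb E\frac{M_{j-1}}{B_L^3}.$$
For $\theta\le1$ we have $y\ge1/\theta\ge1$. Summing over $j$ gives $\mathbb E[NB_L^{-2}]\le C\,\mathbb EB_L^{-2}$. Jensen's inequality in (13), under the law weighted by $B_L^{-2}$, yields
$$D_L(\theta)\ge c\Lambda_L(y)\ge c\Lambda_L(1/\theta).\tag{14}$$

### C.3 Upper bound on $D_L$: one step

For $v\ge0$ let $Q_n(v)=-\partial_v\mathbb E[\theta_{n+1}\mid\cot\psi_1=v]$. By Lemma 3.3(i) and (2),
$$Q_0(v)=\frac1{1+v^2},\qquad Q_{n+1}=\mathcal TQ_n,$$
where
$$\mathcal Tq(v)=\mathbb E\big[\eta\,g'(u)\,q(g(u))\big],\qquad u=\eta v+Z/Y .$$
Differentiation under the expectation is valid because $g'\le1$ and $\mathbb E\eta<\infty$.

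**Claim.** *There are absolute constants $b\in(0,1]$ and $r_0$, and finite numbers $v_r$ with $v_r=0$ for $r\ge r_0$, such that*
$$\mathcal T[(\cdot+a)^{-2}](v)\le\mathbb E(v+b+\eta a)^{-2}\qquad(a\ge b,\ v\ge v_r).\tag{15}$$

*Proof.* Put
$$P=\eta v+a+\alpha,\qquad z=Z/Y,\qquad \bar P=\max(a,P+z),\qquad s=v+a+\alpha .$$
By Lemma 3.2(ii), the left side of (15) is at most $\mathbb E[\eta\bar P^{-2}]$. By Lemma 3.3(ii), the right side equals $\mathbb E[\eta(\eta v+\eta b+a)^{-2}]$. We compare both with $\mathbb E[\eta P^{-2}]$.

By convexity and $\min(1,\eta)s\le P\le\max(1,\eta)s$, the right side exceeds $\mathbb E[\eta P^{-2}]$ by at least
$$2\,\mathbb E[\eta(\alpha-\eta b)P^{-3}]\ge2s^{-3}\big(\alpha\,\mathbb E\min(\eta,\eta^{-2})-b\,\mathbb E\max(\eta^2,\eta^{-1})\big).$$
The second expectation is at most $5$. The first is bounded below, since $\mathbb P(\frac14\le\eta\le6)\ge\frac12$. So for a small absolute $b$, the excess is at least $c_1s^{-3}$.

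For the left side, let $P_*=\min(P,\bar P)$. Use Taylor's formula when $|z|\le P/2$ and the mean value theorem otherwise. This gives
$$\bar P^{-2}-P^{-2}+2zP^{-3}\le C|z|P_*^{-3}\min(1,|z|/P).$$
The term $\eta zP^{-3}$ has mean zero. From $v\le\xi\bar P+|Z|/X$ and $\bar P\ge a\ge b$ we get $s\le C(1+(Y+|Z|)/X)P_*$. Therefore
$$s^3\,\mathbb E[\eta(\bar P^{-2}-P^{-2})]\le C\,\mathbb E\Big[\frac{X|Z|}{Y^2}\Big(1+\frac{Y+|Z|}X\Big)^3\min\Big(1,\frac{|Z|}{vX}\Big)\Big].$$
Without the minimum, the last expectation is finite for $r\ge4$ and is $O(r^{-1/2})$. So the right side is below $c_1$ for all $v$ once $r\ge r_0$. For each smaller $r$, it is below $c_1$ for large $v$, by dominated convergence. □

Set $\bar Q_n(v)=\mathbb E(v+bS_{n+1})^{-2}$. Then $Q_0\le2\bar Q_0$. For an independent $\eta$, the variable $1+\eta S_{n+1}$ has the law of $S_{n+2}$. So (15) gives
$$\mathcal T\bar Q_n\le\bar Q_{n+1}\quad\text{on }[v_r,\infty).\tag{16}$$
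For $r\ge r_0$, induction now proves
$$Q_n\le C\bar Q_n\quad\text{on }[0,\infty),\text{ for all }n.\tag{17}$$

### C.4 Upper bound on $D_L$: the remaining ranks

We prove (17) for $4\le r<r_0$. There are finitely many such ranks, so constants may depend on $r$. Let
$$I=[0,v_r],\qquad u_n=\gamma^{-n}\sup_IQ_n .$$

*Step 1: $\sum_nu_n<\infty$.* Let $\Psi$ be as in Lemma 3.3(iv). Differentiating its integrand shows that $\Psi'\ge c$ on $(0,\pi/2]$.

For $\theta\ge\pi/2$ put $x=-\cos\theta$. Expand $(\cosh s-x)^{-1/2}$ in powers of $x$ and keep three terms. Use $\int_{\mathbb R}\cosh^{-\nu}s\,ds=\mathrm B(\frac\nu2,\frac12)$. Relative to the constant term, the next two coefficients are $2\Gamma(\frac34)^2/\Gamma(\frac14)^2>\frac15$ and $\frac18$. Hence
$$\frac{\Psi(\theta)}{\Psi(\pi/2)}\ge\lambda(x):=(1-x^2)^{1/4}\Big(1+\frac x5+\frac{x^2}8\Big).$$
We have $(\log\lambda)''\le-\frac12+\frac14<0$ and $\lambda(0)=1$. So $\lambda-1$ changes sign once on $(0,1)$, from positive to negative. Also
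$$\int_0^1\lambda(x)\sqrt{1-x^2}\,dx=\frac{37}{72}\mathrm B\big(\tfrac12,\tfrac74\big)+\frac2{35}>0.79>\frac\pi4=\int_0^1\sqrt{1-x^2}\,dx .$$

Let $\psi\le\pi/2$. By Lemma 3.3(iii) and $r\ge4$, the density of $-\cos F(\psi)$ on $[0,1)$ is $\sqrt{1-x^2}$ times a nonincreasing function. The single sign change therefore gives
$$\mathbb E[\Psi(F)-\Psi(\pi/2);\,F>\pi/2]\ge0 .$$
Lemma 3.3(iii) also gives $\mathbb P(F>\pi/2)\le2\,\mathbb P(\pi/4<F\le\pi/2)$. Since $\phi\le\pi/2$, Lemma 3.2(i) yields
$$\mathbb E[\Psi(F)-\Psi(\phi(F))]\ge c\,\mathbb E[F^2;F\le\pi/2]\ge c\,\mathbb EF^2 .$$
Thus
$$\mathbb E\Psi(\psi_{\ell+1})\le\gamma\,\mathbb E\Psi(\psi_\ell)-c\,\mathbb E\theta_\ell^2,$$
and so $\sum_\ell\gamma^{-\ell}\mathbb E\theta_\ell^2<\infty$.

We know that $\mathbb E\theta_\ell\to0$ and $\mathbb E\theta_j-\mathbb E\theta_{j+1}\le C\,\mathbb E\theta_j^2$. Hence $\mathbb E\theta_\ell\le C\sum_{j\ge\ell}\mathbb E\theta_j^2$. As $\gamma<1$, it follows that $\sum_\ell\gamma^{-\ell}\mathbb E\theta_\ell<\infty$.

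By Lemma 5.2, $\pi-\mathbb E\theta_{n+1}$ is a convex increasing function of $\cos\psi_1=v/\sqrt{1+v^2}$. This variable is bounded away from $1$ on $I$. So $\sup_IQ_n\le C\,\mathbb E[\theta_{n+1}\mid\theta_0=\pi]$, which completes Step 1.

*Step 2: $u_n\le C(n+1)^{-3/2}$.* By (16) and Proposition 4.2, for $m\ge1$,
$$\mathcal T(1_{I^c}\mathcal T)^{m-1}Q_0\le2\,\mathbb E\eta\cdot\bar Q_{m-1}(0)\le C\gamma^mm^{-3/2}.\tag{18}$$
Also $1_I\le CQ_0$, so $\mathcal T^i1_I\le C\gamma^iu_i$ on $I$.

Expand $Q_n=\mathcal T^nQ_0$, started in $I$, by inserting $1_I+1_{I^c}$ at times $1,\dots,n-1$. There are two kinds of terms.

- Terms that visit $I$ at some time $j\in[n/3,2n/3]$ total at most $C\gamma^n\sum_{n/3\le j\le2n/3}u_ju_{n-j}$.
- For each other term, let $i<n/3$ be its last visit before that interval. Let $n-j$ be its first visit after the interval, with $j=0$ if there is none. Bound the stretch between them by (18). These terms total at most $C\gamma^n\sum_{i,j<n/3}u_iu_j(n-i-j)^{-3/2}$.

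By Step 1,
$$u_n\le Cn^{-3/2}+o(1)\max_{n/3\le j\le2n/3}u_j .$$
Induction shows that $n^{3/2}u_n$ is bounded.

*Step 3.* Step 2 and Proposition 4.2 give $Q_n\le C\bar Q_n$ on $I$ for all $n$, where we may take $C\ge2$. Induction with (16) extends this outside $I$ with the same constant. This proves (17). □

### C.5 Proof of Theorem 4.1

For $L\ge1$ and $\theta\le1$, (17) and Lemma 3.2(ii) give
$$D_L(\theta)=\csc^2\theta\;g'(\cot\theta)\,Q_{L-1}(g(\cot\theta))\le C\theta^{-2}\,\mathbb E(\cot\theta+bS_L)^{-2}\le C\Lambda_L(1/\theta).$$
With (14), this proves $D_L\asymp\Lambda_L(1/\theta)$.

For $\epsilon=0$, (1) gives $1\le\Theta^{(\ell)}\le3$, and $\Theta^{(L)}$ is nonincreasing in each of $\theta_0,\dots,\theta_{L-1}$. Its absolute slope is:

- at most $(2r)^{1-L}$ in $\theta_0$;
- at most $2(2r)^{\ell-L}$ in $\theta_\ell$, for $\ell\ge1$;
- at least $1/(2\pi r)$ in $\theta_{L-1}$.

Under the coupling (2), every $\theta_\ell$ increases with $\theta$. Taking expected difference quotients gives
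$$\frac{D_{L-1}}{2\pi r}\le (G_L^{\rm ang})'\le(2r)^{1-L}+2\sum_{\ell=1}^{L-1}(2r)^{\ell-L}D_\ell .$$
Recall that $S_{\ell+1}$ has the law of $1+\eta S_\ell$ and that $\mathbb E\eta\le\frac32$. Jensen's inequality in $\eta$ gives $\Lambda_\ell/4\le\Lambda_{\ell+1}\le\Lambda_\ell$ on $[1,\infty)$, where $\Lambda_0=1$. So the left side above is at least $c\Lambda_L/r$, and the right side is at most
$$C\Lambda_L\sum_{j\ge1}(2/r)^j\le C\Lambda_L/r .$$
This proves the first assertion.

For the second, note that $\int_0^1\Lambda_L(1/\theta)\,d\theta=\mathbb E(1+S_L)^{-1}$. Proposition 4.2 then gives the result at $\theta=1$. For any admissible kernel, convexity of $\tilde K$ gives
$$(1-\cos\phi(\theta))\,G(\pi)\le G(\theta)\le G(\pi).$$
This extends the result to every fixed $\theta$. □

### C.6 Proof of Proposition 4.3

Let $\nu_n$ be the squared norm of the degree-$n$ Hermite component of the function $|\cdot|$ on $\mathbb R^r$. Then
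$$\sum_{n\ge1}\nu_n=\operatorname{Var}\chi_r\ge c,\qquad \sum_nn\nu_n=\mathbb E\big|\nabla|\zeta|\big|^2=1 .$$
For $\psi\le\pi/2$, Mehler's formula gives
$$\mathbb E(|\zeta|-|\zeta'|)^2=2\sum_n\nu_n(1-\cos^n\psi)\asymp1-\cos\psi .$$
Hence $\mathbb EW_{j-1}-\mathbb EW_j\asymp r^{-1}\mathbb E[W_{j-1}\theta_{j-1}^2]$. Summing over $j$ and using Lemma 3.3(i),
$$c\theta^2/r\le1-\mathbb EW_\ell\le C/r\qquad(\ell\ge1).$$

By (6) and Lemma 3.3(i), $\mathbb E[\theta_{\ell-1}\Theta^{(\ell-1)}]\le C/\ell$. Also
$$1-\mathbb E[W_{\ell-1}\cos\psi_\ell]\le1-\mathbb EW_{\ell-1}+\mathbb E[W_{\ell-1}\theta_{\ell-1}]\le C(1/r+1/\ell).$$
Iterating (5) gives the upper bound.

For the lower bound, (5) gives
$$G_L^{\rm norm}\ge\frac{\mathbb E\theta_{L-1}}{2\pi r}+\frac{c\theta^2}{r^2}.$$
The second term suffices if $L\ge r$ or $r<4$. Otherwise $\mathbb E\theta_{L-1}\ge\mathbb E\theta_L\ge c_\theta/L$ by Theorem 4.1. □

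### C.7 Proof of Corollary 4.4

The functions $w\mapsto\sqrt2\,\sigma(w^\top x_i)$ have kinks on distinct hyperplanes, so they are linearly independent. Their Gaussian Gram matrix is $\mathbf C$, which is therefore positive definite.

By Lemma 5.2, the kernel Gram matrix is
$$\tilde a_0\mathbf 1\mathbf 1^\top+\sum_{m\ge1}\tilde a_m\mathbf C^{\circ m},\qquad \tilde a_m\ge0,\qquad \sum_{m\ge1}\tilde a_m=G_L(\pi).$$
The Hadamard power $\mathbf C^{\circ(m-1)}$ is positive semidefinite with unit diagonal. Take its Schur product with $\mathbf C-\lambda_{\min}(\mathbf C)I$ and with $\lambda_{\max}(\mathbf C)I-\mathbf C$. This gives
$$\lambda_{\min}(\mathbf C)I\preceq\mathbf C^{\circ m}\preceq\lambda_{\max}(\mathbf C)I .$$
Sum over $m$ and restrict to $\mathbf1^\perp$. □
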